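\documentclass[preprint,amsmath,amssymb]{revtex4}
\usepackage{amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\an}[1]{\left\langle #1 \right\rangle}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\sgn}{\mathrm{sgn}}

\begin{document}

\title{When Perceptron Compression of Biased Data Is Worse than Sending Nothing: Optimal and Stable Encoders}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
A perceptron that outputs $+1$ when its field lies in a window around zero defines a lossy code for binary memoryless data in which $+1$ has probability $p$. Belief propagation has been reported to encode worse for $p=0.2$ than for $p=0.8$. We ask at which rates $R$ this code improves on sending nothing. We consider Gaussian code vectors and stable encoders, for which redrawing one code vector changes a vanishing fraction of the compressed bits. For $p<1/2$ and $R\le c(1-2p)^2$, with $c>0$ an absolute constant, every stable encoder with every window is worse than the constant reconstruction. Yet exhaustive search attains the rate-distortion function at all such rates up to the entropy. The order $(1-2p)^2$ is sharp as $p\to1/2$. For $p>1/2$, stable encoders improve on the constant reconstruction at every rate, but their best improvement is $R/(\ln(1/R))^{1+o(1)}$ as $R\to0$, whereas Shannon's limit allows order $R$. The same upper bound holds for every output function. The main step is a bound $O(\sqrt R)$, at all scales, on the deviation from the Gaussian density of the fields produced by a stable encoder.
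\end{abstract}

\maketitle

\section{Introduction}

Shannon's rate-distortion function (RDF) gives the best performance that lossy compression can have \cite{Shannon}. To be useful, a code that attains it also needs an encoder that can find good codewords. Hosaka, Kabashima and Nishimori proposed a code for biased binary data whose decoder is a nonmonotonic perceptron, and predicted by the replica method that it attains the RDF in most cases \cite{HKN}. Hosaka and Kabashima then gave an encoder based on belief propagation (BP) \cite{HK}. It performed noticeably worse for bias $p=0.2$ than for $p=0.8$, although the two sources have the same RDF. They suggested that the asymmetry of the perceptron was responsible and left the matter open.

This observation suggests a question that does not arise for unbiased data. A biased source can be reconstructed fairly well from no message at all, by always guessing its majority symbol. At which rates can a practical encoder for the perceptron code do better than that?

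We answer the question for stable encoders, a class that contains BP with a fixed number of updates (and a vanishing random tie-break) and rounded polynomials of sublinear degree. For $p<1/2$ there is a whole interval of rates on which the code attains the RDF, while every stable encoder is worse than sending nothing. For $p>1/2$ there is no such interval. In either case, no choice of output function lets stable encoders obtain a constant fraction of the optimal improvement as $R\to0$.

Several earlier results are close to ours. For the symmetric binary perceptron, where all fields must lie in the window, the capacity was studied by the second moment method \cite{APZ} and barriers for stable algorithms are known \cite{GKPX,HS}. For arbitrary weights, the distribution function of the fields is within $O(\sqrt R)$ of the Gaussian one; see \cite{BKN}. This says nothing about the optimal window for $p<1/2$, whose width is of order $R$. Montanari and Zhou \cite{MZ} described the field distributions produced by a class of message passing algorithms with real weights. Huang, Sellke and Sun \cite{HSS} characterised those produced by Lipschitz algorithms, for real and binary weights, through a stochastic control problem. They also refer to a companion paper, which we have not seen, for analytic conditions that separate the two kinds of weights. Zhang and Sun \cite{ZS} determined the corresponding threshold of the zero-margin half-space perceptron and extended it to noise-stable algorithms. Our question requires an explicit estimate of the \emph{density} of the fields, uniform over all window widths. We prove one directly, for a class of encoders larger than the Lipschitz class.

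The method belongs to the overlap gap approach \cite{GS}. It borrows the sequential selection of outputs from \cite{Wein,BH}, the use of trees from \cite{HSbranch} and a positive correlation lemma from \cite{HS}.

\section{Lossy data compression and stable encoders}

The data $y=(y^1,\ldots,y^M)$ are independent signs with $\Prob(y^\mu=1)=p\in(0,1)$. They are compressed into $s\in\{\pm1\}^N$, where $N=\lceil RM\rceil$ and $0<R\le1$. The code is a matrix $X$, independent of $y$, whose rows $x^1,\ldots,x^M$ are independent standard Gaussian vectors in $\mathbb R^N$. The decoder returns
\begin{equation}
\tilde y^\mu=f(u^\mu),\qquad u^\mu=x^\mu\cdot\theta,\qquad \theta=s/\sqrt N .
\end{equation}
We call $u^\mu$ the fields. Unless stated otherwise, $f$ is the function $f_k$ of \cite{HK}, which equals $1$ on $(-k,k)$ and $-1$ elsewhere.

We write $z$ for a standard Gaussian variable, $\nu$ for its law and $q=\nu((-k,k))$. Also $p_0=\min(p,1-p)$, and $h$ is the binary entropy in nats. The parameters $p,R,f$ are fixed as $M\to\infty$, and $o_P(1)$ denotes a term that tends to zero in probability. Constants $c,C>0$ are absolute, $C_p$ depends only on $p$, and their values may change from line to line.

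Put $\an{g}=M^{-1}\sum_\mu g(y^\mu,u^\mu)$. With $A=f^{-1}(1)$, the Hamming distortion per bit is
\begin{equation}
\Delta(s)=\an{\one\{y=1\}}-\an{y\one_A(u)}. \label{dist}
\end{equation}
The constant reconstruction has distortion $p_0$. The RDF is given by $R\ln2=h(p)-h(D)$ for $0\le D\le p_0$. As $R\to0$, the optimal improvement $p_0-D$ is therefore of order $R$ if $p\ne1/2$, and of order $\sqrt R$ if $p=1/2$.

An encoder is a sequence of measurable maps $s=s(X,y,\omega)$, where $\omega$ is an independent random seed. Let $d(s,s')$ be the fraction of positions at which $s$ and $s'$ differ. Let $X'$ be obtained from $X$ by redrawing one uniformly chosen row. We call the encoder \emph{stable} if
\begin{equation}
\E\, d\bigl(s(X,y,\omega),s(X',y,\omega)\bigr)\to0 . \label{stable}
\end{equation}
This is a form of sublinear average sensitivity \cite{VY}. It places no limit on running time or on the dependence on $y$. Examples are given in Sec.~\ref{sec:alg}.

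The quantity of interest is the best gain over sending nothing,
\begin{equation}
G(p,R)=p_0-\inf\ \liminf_{M\to\infty}\E\,\Delta(s),
\end{equation}
where the infimum is over all $k>0$ and all stable encoders. Letting $k\to0$ or $k\to\infty$ shows that $G\ge0$. Throughout, $\Lambda=\ln(1/R)$.

\begin{theorem}\label{main}
Let $0<R\le1$.

(a) If $p<1/2$, then $G(p,R)=0$ for $R\le c(1-2p)^2$, and $G(p,R)>0$ for $R\ge17(1-2p)^2$.

(b) If $p=1/2$, then $c\sqrt R\le G(p,R)\le C\sqrt R$.

(c) If $p>1/2$, then $G(p,R)>0$ for every $R$. For $R$ sufficiently small, depending on $p$,
\[
\frac{R}{13\Lambda}\le G(p,R)\le C_p\frac{R(\ln\Lambda)^3}{\Lambda}.
\]
\end{theorem}

The upper bounds in (a) and (c) are proved in Sec.~\ref{sec:limit}, and the rest in Sec.~\ref{sec:alg}. We first show that the code itself is not at fault.

\section{Theoretical evaluation of optimal compression}

\begin{theorem}\label{opt}
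Let $p\ne1/2$, $0\le D<p_0$ and $R\ln2=h(p)-h(D)$. Choose $k$ so that $q=(p-D)/(1-2D)$. Then $\min_s\Delta(s)\to D$ in probability in each of the following cases:

(i) $q\le1/4$;

(ii) $p>1/2$, and $R$ is sufficiently small, depending on $p$.
\end{theorem}

For $p<1/2$ we have $q\le p$, so (i) covers the entire RDF when $p\le1/4$. In particular it does so for $p=0.2$. Pinsker's inequality gives
\begin{equation}
R\ln2\ge2q(1-q)(1-2D)^2 . \label{pinsker}
\end{equation}
For $1/4<p<1/2$, the rate increases with $q$, and $1-2p=(1-2q)(1-2D)$. Evaluating (\ref{pinsker}) at $q=1/4$ shows that (i) then covers every $R\le2(1-2p)^2$. Some restriction is to be expected, since the replica solution is unstable for certain parameters \cite{HKN}.

We use three known inequalities. The first is the two-point hypercontractive inequality of Lata{\l}a and Oleszkiewicz \cite[Ch.~10]{OD}. Let $g$ be a function of a variable that takes two values with probabilities $q<1/2$ and $1-q$. Put $\zeta=q/(1-q)$ and let $1/2\le t\le1$. Then
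\begin{equation}
(\E g)^2+\xi\,\Var\, g\le(\E|g|^{1/t})^{2t}
\quad\text{whenever}\quad
\xi\le\frac{\zeta^{2t-1}-\zeta}{1-\zeta^{2t}} . \label{LO}
\end{equation}
The second follows from Gaussian hypercontractivity \cite[Ch.~11]{OD}. For standard Gaussians $z,z'$ with correlation $\rho\in[0,1]$ and any Borel set $A$,
\begin{equation}
\Prob(z\in A,\ z'\in A)\le\nu(A)^{2/(1+\rho)} . \label{nelson}
\end{equation}
The third is Tops{\o}e's bound $h(x)/\ln2\le(4x(1-x))^{1/\ln4}$ \cite{Topsoe}.

\begin{proof}[Proof of Theorem \ref{opt}]
\emph{Reduction to a scalar inequality.}
Consider the test channel in which $\tilde y=1$ with probability $q$, and $y$ is obtained by flipping $\tilde y$ with probability $D$. Its mutual information is $I=R\ln2$. Put $\Xi(y,\tilde y)=P(y|\tilde y)/P(y)$.

For $\rho\in[0,1]$, let $\tilde y=f_k(z)$ and $\tilde y'=f_k(z')$, where $z,z'$ have correlation $\rho$. Let $\xi=\xi(\rho)$ be the correlation coefficient of $\tilde y$ and $\tilde y'$. The Hermite expansion of the even function $f_k$ shows that $\xi$ is a power series in $\rho^2$ with nonnegative coefficients, with $\xi(0)=0$ and $\xi(1)=1$. For any $g$ we have $\E[g(\tilde y)g(\tilde y')]=(\E g)^2+\xi\Var\,g$. Define
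\[
\Psi(t,\rho)=\E_y\ln\E_{\tilde y,\tilde y'}\bigl[\Xi(y,\tilde y)^t\,\Xi(y,\tilde y')^t\bigr],
\qquad H=\frac{h((1-\rho)/2)}{\ln2}.
\]
Here $y$ is independent of $(\tilde y,\tilde y')$, so $\E_{\tilde y}\,\Xi(y,\tilde y)=1$. We claim that it suffices to find, for each $\rho$, some $t\in[1/2,1]$ with
\begin{equation}
\Psi(t,\rho)\le(2t-1-H)I . \label{crit}
\end{equation}

Fix data whose frequency of $+1$ is within $M^{-1/3}$ of $p$, and let $M_b$ be the number of positions with $y^\mu=b$. Let $\mathcal N$ count those $s$ for which, for both $b$, exactly $\lfloor M_bP(\tilde y=1|y=b)\rfloor$ of these positions have output $1$. Each such $s$ has distortion $D+o(1)$ and satisfies $\sum_\mu\ln\Xi(y^\mu,\tilde y^\mu)=MI+o(M)$. Stirling's formula gives $\E\mathcal N=2^Ne^{-MI+o(M)}=e^{o(M)}$.

By Markov's inequality, a pair with overlap $\theta\cdot\theta'=\pm\rho$ is counted with probability at most $\exp[M(\Psi(t,\rho)-2tI)+o(M)]$, uniformly in $t$ and $\rho$. There are at most $2\cdot2^{N(1+H)}$ such pairs. Thus (\ref{crit}) gives $\E\mathcal N^2\le e^{o(M)}$, and hence $\Prob(\mathcal N>0)\ge e^{-o(M)}$.

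As in Frieze's argument \cite{Frieze}, concentration finishes the reduction. Changing one pair $(x^\mu,y^\mu)$ changes $\min_s\Delta$ by at most $1/M$. So $\min_s\Delta$ deviates from its mean by more than $\varepsilon$ with probability at most $2e^{-2M\varepsilon^2}$. The mean is therefore at most $D+o(1)$. It is at least $D-o(1)$ by Shannon's converse.

\emph{Two preliminary estimates.}
Write $\rho=\cos\vartheta$ and $\sigma=\sin\vartheta$ with $0\le\vartheta\le\pi/2$. Tops{\o}e's bound gives $H\le\sigma^{7/5}$. Put $P_\rho=\Prob(\tilde y'=1|\tilde y=1)=q+(1-q)\xi$. The derivative in $\rho$ of the bivariate Gaussian distribution function is the bivariate density \cite{Plackett}. Consequently
\[
-q\,\frac{dP_\rho}{d\vartheta}
=\frac1\pi\Bigl[e^{-k^2/(1+\cos\vartheta)}-e^{-k^2/(1-\cos\vartheta)}\Bigr].
\]
The right side decreases in $\vartheta$. Hence $1-P_\rho$ and $1-\xi$ are concave functions of $\vartheta$ that vanish at $\vartheta=0$.

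\emph{Case (i).}
Take $t=(1+H)/2$ and apply (\ref{LO}) to $g=\Xi(y,\cdot)^t$. This gives $\Psi\le0$, which is (\ref{crit}), provided the condition in (\ref{LO}) holds. After substituting $\xi=(1+\zeta)P_\rho-\zeta$, that condition reads
\[
\frac{1-P_\rho}{P_\rho}\ge F(H),\qquad F(H)=\frac{\zeta^{-H}-1}{1-\zeta}.
\]
The function $F$ is convex and increasing, with $F(0)=0$ and $F(1)=1/q-1$. We verify the condition with $\sigma^{7/5}$ in place of $H$. Both $q^{7/5}\ln(1/\zeta)$ and $1/(1-\zeta)$ increase on $0<q\le1/4$, so
\[
F\bigl((2q)^{7/5}\bigr)\le\tfrac32\bigl(3^{\,2^{-7/5}}-1\bigr)<0.78 .
\]

Conditioning on $z$ gives $P_\rho\le\Prob(|z|<k/\sigma)\le q/\sigma$. For $2q\le\sigma\le1$ it therefore suffices that $\sigma/q-1\ge F(\sigma^{7/5})$. This holds at both endpoints, and between them by convexity.

Now let $\sigma=2q\tau$ with $0\le\tau\le1$. At the angle $\arcsin(2q)\le2\pi q/3$ we have $1-P_\rho\ge1/2$. Concavity and $\vartheta\ge\sigma$ then give $1-P_\rho\ge3\tau/(2\pi)\ge0.47\tau$. The maximum of $\tau^{2/5}(1-0.47\tau)$ is attained at $\tau=0.4/0.658$ and is less than $0.59$. Hence
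\[
\frac{1-P_\rho}{P_\rho}\ge\frac{0.47\tau}{1-0.47\tau}\ge0.78\,\tau^{7/5}\ge F(\sigma^{7/5}).
\]

\emph{Case (ii).}
Put $\chi=\E_y\Var_{\tilde y}\,\Xi=q(1-q)(1-2D)^2/(p(1-p))$. The inequality $\ln x\le x-1$ and (\ref{pinsker}) give $I\le\chi\le I/p_0$. Since $\Xi\le1/p_0$, we also have $\Var\sqrt\Xi\ge(p_0/4)\Var\,\Xi$. Therefore
\[
\Psi(1,\rho)\le\xi I/p_0,\qquad \Psi(\tfrac12,\rho)\le-(1-\xi)p_0I/4 .
\]
Concavity gives $1-\xi\ge2\vartheta/\pi$, while $H\le\vartheta^{7/5}$. So $t=1/2$ satisfies (\ref{crit}) for all $\rho\ge\rho_1$, where $\rho_1\in(0,1)$ depends only on $p$.

For $\rho\le\rho_1$ we have $\xi(\rho)\le(\rho/\rho_1)^2\xi(\rho_1)$ and $1-H\ge\rho^2/2$. As $R\to0$ we have $q\to1$, and (\ref{nelson}) applied to the complement of the window gives $\xi(\rho_1)\to0$. For small $R$, the choice $t=1$ thus satisfies (\ref{crit}) for all $\rho\le\rho_1$.
\end{proof}

\section{\label{sec:limit}Limitations of stable encoders}

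\begin{theorem}\label{density}
For every $p\in(0,1)$, $R\in(0,1]$, $b\in\{\pm1\}$ and bounded interval $U$ of length $|U|$, the output of any stable encoder satisfies
\begin{equation}
\bigl|\an{\one\{y=b,\ u\in U\}}-\Prob(y^1=b)\,\nu(U)\bigr|\le C\sqrt R\,|U|+o_P(1). \label{local}
\end{equation}
Moreover, for every $k>0$,
\begin{equation}
\bigl|\Delta(s)-p-(1-2p)q\bigr|\le C\sqrt R\,q+o_P(1). \label{window}
\end{equation}
\end{theorem}

The value $p+(1-2p)q$ is the distortion of a randomly chosen $s$. If $p<1/2$ and $R\le c(1-2p)^2$, then (\ref{window}) gives
\[
\Delta(s)\ge p+\tfrac12(1-2p)q-o_P(1).
\]
Every window is then strictly worse than sending nothing, which proves the first part of Theorem~\ref{main}(a). It is essential that the weights are binary. With real weights, a linear projection places a positive fraction of the fields exactly at zero.

Replacing $f_k$ by $-f_k$ exchanges the roles of $p$ and $1-p$. The next result limits what any change of output function can achieve, and contains the upper bound of Theorem~\ref{main}(c).

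\begin{theorem}\label{anyf}
Let $p\ne1/2$, and let $R$ be sufficiently small, depending only on $p$. For every Borel function $f:\mathbb R\to\{\pm1\}$, the output of any stable encoder satisfies
\[
\Delta(s)\ge p_0-C_pR(\ln\Lambda)^3/\Lambda-o_P(1).
\]
\end{theorem}

\subsection{Slowly varying codes}

Keep $y$ and $\omega$ fixed. Set $X_0=X$, and obtain $X_{t+1}$ from $X_t$ by redrawing one uniformly chosen row. Let $s_t=\sqrt N\theta_t$ be the output of a given stable encoder for the code $X_t$. The following lemma adapts the argument of Huang and Sellke \cite{HS} to this chain.

\begin{lemma}\label{run}
Let $\mathcal E$ be an event for $(X,y,\omega)$ whose probability is bounded away from zero along a sequence of values of $M$. There are integers $n=o(M)$ and numbers $\eta\to0$ with the following property along that sequence. Fix $T>0$ and put $K=\lceil TM/n\rceil$. With probability at least $e^{-o(M)}$, the event $\mathcal E$ holds at all the times $0,n,\ldots,2Kn$, and the outputs at consecutive ones of these times are within distance $\eta$.
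\end{lemma}

We call this outcome a \emph{run}, and these times its \emph{run times}.

\begin{proof}
Let $\alpha$ be the expectation in (\ref{stable}). Choose $n\to\infty$ and $\eta\to0$ so that $n=o(M)$ and $n\alpha/\eta\to0$. Then $\Prob(d(s_0,s_n)>\eta)\to0$.

The transition operator of the chain is an average of orthogonal projections. It is therefore positive semidefinite, and $\mathcal E$ holds at both times $0$ and $n$ with probability at least $\Prob(\mathcal E)^2$. Let $\mathsf Q$ be the $n$-step transition operator restricted to pairs of states in $\mathcal E$ whose outputs are within distance $\eta$. It is self-adjoint, and $(1,\mathsf Q1)\ge\Prob(\mathcal E)^2-o(1)$. The probability of a run is $(1,\mathsf Q^{2K}1)$. By Jensen's inequality for the spectral measure, this is at least $(1,\mathsf Q1)^{2K}=e^{-o(M)}$.
\end{proof}

We also need a way of forgetting the past. Given a time $t_0$, define $\widetilde X_t$ for $t\ge t_0$ by starting from a new independent Gaussian matrix and applying the same redraws as in $X_t$. This \emph{fresh copy} is independent of $y$, $\omega$ and the chain up to time $t_0$. Let $T$ be a fixed integer. The expected number of rows not redrawn in $TM$ steps is at most $e^{-T}M$. By the bounded differences inequality, except with exponentially small probability,
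\begin{equation}
X_t\text{ and }\widetilde X_t\text{ differ in at most }2e^{-T}M\text{ rows for all }t\ge t_0+TM. \label{fresh}
\end{equation}

\subsection{Density of the fields}

A stable encoder moves through the cube in small steps. A step that adds variance $\delta$ to the fields can be made in only about $e^{Nh(3\delta)}$ ways, so the encoder has little control over the added noise. The next lemma makes this precise.

\begin{lemma}\label{smooth}
Let $w:\{\pm1\}\times\mathbb R\to[1/2,3/2]$ be Borel, let $0<\delta\le1/6$, and put $w_a(y,v)=\E\,w(y,v+\sqrt a\,z)$. Suppose that $B$ is a number such that, with probability tending to one,
\begin{equation}
\frac1M\sum_\mu\ln w_{1-|m|^2}(y^\mu,x^\mu\cdot m)\le B
\quad\text{for all }m\in\mathbb R^N\text{ with }|m|^2\le1-\delta. \label{hyp}
\end{equation}
Then every stable encoder satisfies $\an{\ln w}\le B+Rh(3\delta)+o_P(1)$.
\end{lemma}

\begin{proof}
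Suppose not. Then for some $\varepsilon>0$, the event $\mathcal E$ that (\ref{hyp}) holds and $\an{\ln w}\ge B+Rh(3\delta)+\varepsilon$ has probability bounded away from zero along a subsequence. Fix integers $L>1/\varepsilon$ and $T$ with $4e^{-T}\le\varepsilon/2$. Apply Lemma~\ref{run} with $LT$ in place of $T$. We obtain a contradiction by showing that a run is exponentially unlikely.

\emph{Counting.}
If $V\subset\mathbb R^N$ is a subspace of dimension at most $L$, then
\begin{equation}
\#\{s:\ \mathrm{dist}(\theta,V)^2\le2\delta\}\le e^{Nh(3\delta)+O(1)}. \label{count}
\end{equation}
Indeed, the unit ball of $V$ has a net of bounded size such that each of these $\theta$ is within squared distance $3\delta$ of a net point $v$. Every position with $s_i\ne\sgn\,v_i$ contributes at least $1/N$ to that squared distance. Thus $d(s,\sgn\,v)\le3\delta$.

\emph{Escape from a subspace.}
Condition on $y$, $\omega$ and the chain up to a time $t_0$. Let $V$ be spanned by at most $L$ of the outputs up to that time, and let $t\ge t_0+TM$. For fixed $s$, the fresh copy satisfies
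\[
\E\prod_\mu w(y^\mu,\tilde x^\mu_t\cdot\theta)=\prod_\mu w_1(y^\mu,0).
\]
We may assume that the right side, which depends only on $y$, is at most $e^{MB}$. Otherwise (\ref{hyp}) fails at $m=0$ and $\mathcal E$ never holds. If $\mathcal E$ holds at time $t$ and (\ref{fresh}) holds, then
\[
\frac1M\sum_\mu\ln w(y^\mu,\tilde x_t^\mu\cdot\theta_t)\ge B+Rh(3\delta)+\varepsilon/2 .
\]
By Markov's inequality and (\ref{count}), this occurs together with $\mathrm{dist}(\theta_t,V)^2\le2\delta$ with probability at most $e^{-M\varepsilon/2+O(1)}$. There are only polynomially many choices of the times involved. So, outside an exponentially unlikely event, in a run every such $V$ has $\mathrm{dist}(\theta_t,V)^2>2\delta$ at all run times $t\ge t_0+TM$.

\emph{Selection.}
In such a run put $t_0=0$. For $j=1,\ldots,L$, let $V_j$ be the span of $\theta_{t_0},\ldots,\theta_{t_{j-1}}$. Let $t_j$ be the first run time after $t_{j-1}$ at which $\mathrm{dist}(\theta_t,V_j)^2\ge\delta$. By the escape property it exists, and $t_j\le t_{j-1}+TM+n$. Write $\theta_{t_j}=m_j+r_j$ with $m_j\in V_j$ and $r_j\perp V_j$. Since $\eta\to0$, we have $\delta\le|r_j|^2\le2\delta$. The two parts of $\mathcal E$ now give
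\begin{equation}
W_j:=\sum_\mu\ln\frac{w(y^\mu,x^\mu_{t_j}\cdot\theta_{t_j})}{w_{|r_j|^2}(y^\mu,x^\mu_{t_j}\cdot m_j)}
\ge M\bigl(Rh(3\delta)+\varepsilon\bigr). \label{Wj}
\end{equation}

\emph{First moment.}
Consider the same expressions $W_j$ for deterministic times and sign vectors. Condition on $y$ and on which row is redrawn at each step. Every row of every $X_t$ is then a specified member of a list of independent Gaussian vectors.

The projections of these vectors on $V_j$ determine $W_1,\ldots,W_{j-1}$ and all the numbers $x^\mu_{t_j}\cdot m_j$. The numbers $x^\mu_{t_j}\cdot r_j$ are independent of those projections and of one another, and have variance $|r_j|^2$. Hence $e^{W_j}$ has conditional mean one, and $\E\exp\sum_jW_j=1$.

By (\ref{count}), the times and sign vectors can be chosen in at most $2^Ne^{LNh(3\delta)+o(M)}$ ways. The probability that some choice satisfies (\ref{Wj}) for every $j$ is therefore at most $2^Ne^{-LM\varepsilon+o(M)}$. This is exponentially small.
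\end{proof}

\begin{proof}[Proof of Theorem \ref{density}]
The sets $\{(x,y):y=b,\ x\cdot m\le v\}$, indexed by $m\in\mathbb R^N$ and $v\in\mathbb R$, have VC dimension at most $N+1$. The expected largest deviation of their empirical frequencies from their probabilities is at most $C\sqrt{(N+1)/M}$ \cite[Sec.~8.3]{Vershynin}. This deviation is concentrated, by bounded differences. Write $p_b=\Prob(y^1=b)$. Integration by parts shows that, with probability tending to one,
\begin{equation}
\Bigl|\frac1M\sum_\mu\one\{y^\mu=b\}\,g(x^\mu\cdot m)-p_b\,\E g(|m|z)\Bigr|\le C\sqrt R\,\|g\|_{\rm TV} \label{vc}
\end{equation}
for all $m$ and all $g$ of finite total variation $\|g\|_{\rm TV}$ that vanish at infinity.

Let $\varphi_a$ be the centred Gaussian density of variance $a$. Fix $u_0\in\mathbb R$ and define the error of the smoothed density,
\[
e_a=\an{\one\{y=b\}\varphi_a(u-u_0)}-p_b\,\varphi_{1+a}(u_0).
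\]
By (\ref{vc}), $|e_1|\le C\sqrt R+o_P(1)$. We pass to smaller scales by comparing $e_a$ with $e_{4a}$ for $a\le1/4$. For $0<\lambda\le1$ and either sign, put
\[
w(y,u)=1\pm\lambda\sqrt a\,\one\{y=b\}\,(\varphi_a-\varphi_{4a})(u-u_0).
\]
Since $|\varphi_a-\varphi_{4a}|\le\varphi_{4a}\le1/(2\sqrt a)$, this function takes values in $[1/2,3/2]$. The inequality $\ln(1+x)\ge x-x^2$ for $|x|\le1/2$ gives
\begin{equation}
\an{\ln w}\ge\an{w-1}-\lambda^2\sqrt a\,(1+|e_{4a}|). \label{lower}
\end{equation}

Smoothing with a variance $a'\ge\delta$ turns $\varphi_a-\varphi_{4a}$ into $\varphi_{a+a'}-\varphi_{4a+a'}$. We have $\partial_a\varphi_a=\varphi_a''/2$ and $\|\varphi_a''\|_{\rm TV}=Ca^{-3/2}$, so this difference has total variation at most $Ca\delta^{-3/2}$. By (\ref{vc}) and $\ln x\le x-1$, hypothesis (\ref{hyp}) holds with
\[
B=\lambda\sqrt a\,\Bigl[\pm p_b(\varphi_{1+a}-\varphi_{1+4a})(u_0)+C\sqrt R\,a\delta^{-3/2}\Bigr].
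\]
Combining Lemma~\ref{smooth} with (\ref{lower}) for both signs, we obtain
\[
|e_a-e_{4a}|\le\lambda(1+|e_{4a}|)+C\sqrt R\,a\delta^{-3/2}+\frac{Rh(3\delta)}{\lambda\sqrt a}+o_P(1).
\]
Choose $\delta=a^{5/8}/6$ and $\lambda=\sqrt R\,a^{1/32}$. Then $a\delta^{-3/2}\le Ca^{1/16}$ and $h(3\delta)\le Ca^{9/16}$, so
\[
1+|e_a|\le\bigl(1+C\sqrt R\,a^{1/32}\bigr)(1+|e_{4a}|)+o_P(1).
\]
The series $\sum_j4^{-j/32}$ converges. Iterating, we get
\begin{equation}
|e_a|\le C\sqrt R+o_P(1)\qquad\text{for each fixed }a=4^{-j}, \label{ea}
\end{equation}
with $C$ independent of $j$ and $u_0$.

For fixed $a$, the quantity $e_a$ is Lipschitz in $u_0$ with a deterministic constant. Hence (\ref{ea}) holds uniformly for $u_0$ in bounded sets. Let $U^+$ and $U^-$ be $U$ enlarged and shrunk by $a^{1/4}$ at each end. Up to an additive error $\Prob(|z|>a^{-1/4})$, the indicator $\one_U(u)$ lies between the integrals of $\varphi_a(u-u_0)$ over $u_0\in U^-$ and over $u_0\in U^+$. Integrating (\ref{ea}) and letting $a\to0$ after $M\to\infty$ proves (\ref{local}).

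For $k\le1$ we have $k\le Cq$, and (\ref{window}) follows from (\ref{dist}) and (\ref{local}). For $k>1$ we have $q>1/2$, and it follows directly from (\ref{vc}).
\end{proof}

\subsection{Arbitrary output functions}

At low rates a useful decoder outputs the minority symbol rarely, and rare outputs decorrelate over distances of order $1/\Lambda$. We exploit this by extracting from a run a tree of well separated outputs that can be specified with few bits.

\begin{proof}[Proof of Theorem \ref{anyf}]
By exchanging the two symbols we may assume $p<1/2$. In this proof put
\[
A=f^{-1}(1),\quad q=\nu(A),\quad \Gamma=\an{y\one_A(u)},\quad
\lambda=\tfrac12\ln\tfrac{1-p}{p},\quad \kappa=1-2\sqrt{p(1-p)} .
\]
By (\ref{dist}) we must bound $\Gamma$ from above. Since $\E e^{\lambda y^\mu}=1-\kappa$, we have $\E\sum_se^{\lambda M\Gamma}=2^N(1-\kappa q)^M$. If $q>R/\kappa$, this gives $\max_s\Gamma\le o_P(1)$. We may therefore assume $q\le R/\kappa\le\sqrt R$.

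Put $\ell=\lceil\log_2\Lambda\rceil$ and define the scales
\[
d_0=\frac{C_1\ell}{\Lambda},\qquad d_i=d_0\Bigl(\frac{2}{1-1/\ell}\Bigr)^i .
\]
Here $C_1\ge1$ depends only on $p$ and is so large that
\begin{equation}
\sum_{i\ge1}2^i\exp\bigl[(\lambda+1-C_1/4)2^i\bigr]\le\kappa/2 . \label{C1}
\end{equation}
For small $R$ we have $d_0\le1/4$. Also, $d_i\le1/4$ implies $i\le\ell$, and hence $2^id_0\le d_i\le4\cdot2^id_0$.

Let $\varepsilon>0$, and suppose that $\Prob(\Gamma\ge\varepsilon)$ does not tend to zero. Let $\mathcal E$ be the event that $\Gamma\ge\varepsilon$ and
\begin{equation}
\sum_\mu(e^{\lambda y^\mu}-1)\le-\kappa M/2 . \label{ytyp}
\end{equation}
Condition (\ref{ytyp}) has probability tending to one. Apply Lemma~\ref{run} with an integer $T$ such that $2e^{-T}\le\varepsilon/2$.

Let $r$ be the diameter of the set of outputs in the second half of the run, that is, at run times from $Kn$ to $2Kn$. The chain is reversible. So with probability at least $e^{-o(M)}$ there is a run whose first half has diameter at most $r$. All its outputs are then within distance $2r$ of $s_0$. Take the fresh copy with $t_0=0$. By (\ref{fresh}) we may also require that every output in the second half has $\Gamma\ge\varepsilon/2$ when evaluated with $\widetilde X_t$.

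\emph{A tree of outputs.}
Let $J$ be the largest integer with $d_J\le\min(r,1/4)$, or $J=0$ if there is no nonnegative one. Put $L=2^J$. We select $L$ outputs from the second half, indexed by the leaves of a binary tree of height $J$. They will have the property that two leaves whose lowest common ancestor has height $i$ satisfy
\begin{equation}
d_i/(2\ell)\le d(s,s')\le2d_i . \label{tree}
\end{equation}

Given a stretch of the run with diameter at least $d_i$, where $i\ge1$, pass to a minimal substretch with this property. Its endpoints are at distance at least $d_i$, and its diameter is at most $d_i+\eta$. Take its shortest initial segment and its shortest final segment of diameter at least $d_{i-1}$. Each has diameter at most $d_{i-1}+\eta$. Their mutual distance is thus at least $d_i-2d_{i-1}-2\eta=d_i/\ell-2\eta$. Repeat the construction within each segment, and at height $0$ select any one output. This gives (\ref{tree}) for large $M$.

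\emph{Counting.}
A Hamming ball of radius $x\ge1/\Lambda$ contains at most $\exp[Nx(1+\ln\Lambda)]$ points. For $x\ge1/2$ this number exceeds $2^N$. Either $r<d_{J+1}$ or $d_{J+1}>1/4$. In both cases, given $s_0$ and $J$, the first leaf has at most $\exp[2Nd_{J+1}(1+\ln\Lambda)]$ possibilities.

At a node of height $i$, the first leaf of the right subtree is within $2d_i$ of the first leaf of the left subtree. So the logarithm of the number of trees is at most
\begin{equation}
2N(1+\ln\Lambda)\Bigl(d_{J+1}+\sum_{i=1}^J2^{J-i}d_i\Bigr)\le CNLd_0(\ln\Lambda)^2 . \label{trees}
\end{equation}

\emph{First moment.}
Condition on $X_0$, on $\omega$, on data satisfying (\ref{ytyp}), and on which row is redrawn at each step. Fix times and sign vectors satisfying (\ref{tree}). Let $S^\mu$ be the number of leaves whose $\mu$th field, computed with the fresh copy at the leaf's time, lies in $A$. The $S^\mu$ are independent and have mean $Lq$.

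Consider two leaves with lowest common ancestor at height $i$. Their fields have correlation either $0$ or $1-2d(s,s')$, which lies in $[0,1-d_i/\ell]$. By (\ref{nelson}), both fields lie in $A$ with probability at most
\[
q^{1+d_i/(2\ell)}\le q\exp(-C_12^i/4).
\]
There are at most $L2^i$ such pairs.

The quantity $e^{\lambda y^\mu S^\mu}-1-(e^{\lambda y^\mu}-1)S^\mu$ vanishes when $S^\mu\le1$. Otherwise, let $i$ be the height of the lowest common ancestor of all the leaves counted by $S^\mu$. Then $S^\mu\le2^i$, so the quantity is at most $e^{(\lambda+1)2^i}$. Moreover, some pair of counted leaves has its lowest common ancestor at height $i$. Using (\ref{C1}), we find
\[
\E\, e^{\lambda y^\mu S^\mu}\le1+Lq\,(e^{\lambda y^\mu}-1+\kappa/2).
\]
By (\ref{ytyp}), the product of these expectations over $\mu$ is at most one.

The selected tree has $\sum_\mu y^\mu S^\mu\ge LM\varepsilon/2$. By (\ref{trees}), for each of the boundedly many values of $J$, such a tree exists with probability at most
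\[
\exp\bigl[LM\bigl(CRd_0(\ln\Lambda)^2-\lambda\varepsilon/2\bigr)+o(M)\bigr].
\]
For $\varepsilon=C_pR(\ln\Lambda)^3/\Lambda$ with $C_p$ large, this is exponentially small. That contradicts the lower bound $e^{-o(M)}$.
\end{proof}

\section{\label{sec:alg}Algorithms}

\subsection{Encoders based on majority votes}

The lower bounds of Theorem~\ref{main} are attained by weighted majority votes, a device used for the binary perceptron by Kim and Roche \cite{KR}. They need $O(MN)$ arithmetic operations.

Take $N'$ columns of $X$ and a weight vector $a\in\mathbb R^M$ independent of them. For these columns set $s_i=\sgn\sum_\mu a^\mu x_i^\mu$. Decompose each column into its components parallel and orthogonal to $a$. The orthogonal components are independent of the signs. The contribution of these columns to the fields can therefore be written as
\begin{equation}
\sqrt{\frac{N'}{N}}\,z^\mu+\frac{a^\mu}{|a|}\Bigl(N'\sqrt{\frac{2}{\pi N}}+O_P(1)\Bigr). \label{hebb}
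\end{equation}
Here the $z^\mu$ are independent standard Gaussians, independent of $y$, $a$ and the other columns, and the error term does not depend on $\mu$.

In both uses below, $|a|^2$ is of order $M$, and redrawing one row changes each vote $\sum_\mu a^\mu x_i^\mu$ by $O_P(1)$. Given $a$, the vote is Gaussian with variance $|a|^2$. Its sign thus changes with probability $o(1)$, so both encoders are stable.

\emph{The case $p>1/2$.}
Use all the columns. For large $k$, put $\tau=2R/(\pi k^2)$. Let $a^\mu=1$ if $y^\mu=-1$ and $\mu\le\tau M/(1-p)$, and let $a^\mu=0$ otherwise. About $\tau M$ rows are selected, and by (\ref{hebb}) their fields are shifted by $k+o_P(1)$. Asymptotically at least half of them fall outside the window and are reconstructed correctly. The fraction of rows with $y^\mu=1$ that fall outside is at most $\Prob(|z|\ge k)+o_P(1)$. Hence
\[
G(p,R)\ge\frac{R}{\pi k^2}-e^{-k^2/2}.
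\]
This is positive for large $k$. For small $R$, the choice $k^2=4\Lambda$ gives $R/(4\pi\Lambda)-R^2\ge R/(13\Lambda)$. This completes Theorem~\ref{main}(c).

\emph{The case $p\le1/2$.}
Set $s_i=1$ on the first $\lfloor N/2\rfloor$ columns, and let $v^\mu$ be their contribution to $u^\mu$. On the remaining columns vote with $a^\mu=-y^\mu v^\mu$. With $t=\sqrt{R/\pi}$, Eq.~(\ref{hebb}) gives asymptotically
\[
u^\mu=(1-ty^\mu)v^\mu+z^\mu/\sqrt2 .
\]
Among rows with $y^\mu=\pm1$, the empirical law of the fields thus converges to a centred Gaussian with variance $\sigma_\pm^2=1\mp t+t^2/2$. The gain is
\[
p\,\Prob(|z|<k/\sigma_+)-(1-p)\,\Prob(|z|<k/\sigma_-).
\]

For $p=1/2$ and $k=1$ this is at least $c\sqrt R$. Shannon's converse gives $G(1/2,R)\le\sqrt{R\ln2/2}$, so Theorem~\ref{main}(b) follows.

For $p<1/2$ the gain is positive at small $k$ if $\sigma_-/\sigma_+>(1-p)/p$, that is, if
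\[
\frac{t}{1+t^2/2}>\frac{2(1-2p)}{1+(1-2p)^2}.
\]
Since $4\pi(1+1/(2\pi))^2<17$, this holds for $17(1-2p)^2\le R\le1$. This completes Theorem~\ref{main}(a).

\subsection{Stability of belief propagation}

The algorithm of \cite{HK}, including its inertia term, can be written as
\begin{align*}
Q^t&=|m^t|^2/N,\qquad v_\mu^t=x^\mu\cdot m^t/\sqrt N-(1-Q^t)a_\mu^t,\qquad
a_\mu^{t+1}=\mathcal F'(y^\mu,v_\mu^t,Q^t),\\
m_l^{t+1}&=\tanh\Bigl[\sum_\mu\frac{x_l^\mu a_\mu^{t+1}}{\sqrt N}
-\frac{m_l^t}{N}\sum_\mu\mathcal F''(y^\mu,v_\mu^t,Q^t)+\tanh^{-1}(\gamma m_l^t)\Bigr].
\end{align*}
Here $\mathcal F(y,v,Q)=\ln\E\exp[-\beta\one\{f_k(v+\sqrt{1-Q}\,z)\ne y\}]$, and primes denote derivatives in $v$. Fix $\beta<\infty$, $0\le\gamma<1$ and the number of updates. Start from $a^0=0$ and from $m^0\in[-1/2,1/2]^N$ independent of $X$. While $Q$ is bounded away from $1$, the functions $\mathcal F'$ and $\mathcal F''$ are bounded and Lipschitz in $(v,Q)$.

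With probability tending to one, $X$ and $X'$ have operator norm at most $3\sqrt M$. On this event, induction on $t$ gives two facts, with constants independent of $M$.

First, the $a^t_\mu$ are bounded, and the vector inside $\tanh$ has norm $O(\sqrt N)$. Half of its entries are then bounded, so $Q^t$ stays away from $1$.

Second, the iterates $a^t$ and $m^t$ for $X$ and $X'$ differ by $O(1)$ in Euclidean norm. Indeed, the redrawn row contributes $O(1)$, and multiplication by $X/\sqrt N$ or its transpose preserves this order. The two scalar averages change by $O(N^{-1/2})$, which again moves the vectors by $O(1)$.

Finally set $s_l=\sgn(m_l+N^{-1/4}\omega_l)$, where the $\omega_l$ are independent and uniform on $[-1,1]$. On the same event, the expected number of changed signs is $O(N^{3/4})$. BP with this vanishing tie-break is therefore stable, for every choice of $k$, $\beta$ and $\gamma$ as above.

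Polynomials are treated similarly. Let $m(X)\in\mathbb R^N$ have degree $o(N)$ in $X$, with $\E|m|^2=O(N)$. Each Hermite term involves only $o(N)$ rows, so $\E|m(X)-m(X')|^2=o(N)$. By the Cauchy--Schwarz inequality, the rounded output $s_l=\sgn(m_l+\omega_l)$ is stable.

\section{Summary}

For stable encoders of the Gaussian perceptron code, the direction of the bias changes the outcome qualitatively. At sufficiently low rates, exhaustive search attains the RDF for both $p=0.2$ and $p=0.8$. Stable encoders obtain none of the available improvement in the first case, and a fraction $(\ln(1/R))^{-1+o(1)}$ of it in the second. The failure for $p<1/2$ cannot be removed by retuning the window, the temperature or the inertia of BP. It extends up to a rate of order $(1-2p)^2$, and this order is sharp as $p\to1/2$.

Three points remain open. The constant $c$ that the proof gives in Theorem~\ref{main}(a) is very small, so the theorem does not give numerical predictions at the rates simulated in \cite{HK}. The two bounds in Theorem~\ref{main}(c) differ by a factor of order $(\ln\ln(1/R))^3$. Finally, our bounds concern stable encoders only, and do not exclude an efficient encoder whose output changes extensively when a single code vector is redrawn.

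\end{document}
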